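# Bounding distillable entanglement and quantum capacity by squeezing nearly useless entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum networks depend on distilling noisy entanglement, but the rate achievable with one-way communication is unknown for most states. Zhu, Zhu and Wang bounded it by squeezing an anti-degradable part out of the state. We replace the symmetric extension that certifies anti-degradability by a holomorphic family of operators that need not be Hermitian. For every finite-dimensional state, this gives an upper bound no larger than the squeezing bound, any degradable-extension bound, or the squashed entanglement. Those three bounds are at least quadratic in the distance $\varepsilon$ to the anti-degradable set. The new bound decays faster than every power of $\varepsilon$, provided that the smallest eigenvalue stays bounded away from zero and either Bob holds a qubit or the state is Bell-diagonal in any dimension. We also give relaxations computable by semidefinite programming, and a closed-form bound for all full-rank two-qubit states. The decay estimates hold as well for the quantum capacity of channels with such Choi states.

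## I. Introduction

### A. Background

A quantum network delivers noisy entangled states, which must be purified before use. The *one-way distillable entanglement* $E_{D,\to}(\rho)$ is the largest rate at which copies of $\rho_{AB}$ can be turned into ebits, with vanishing error, by local operations and classical messages from Alice to Bob [2]. Its counterpart for a channel is the *quantum capacity* $Q$. The general formulas for both are regularized, so upper bounds are essential.

Many upper bounds start from no-cloning, which forces $E_{D,\to}$ to vanish on anti-degradable states. Zhu, Zhu and Wang [1] write $\rho=(1-\delta)\tau+\delta\omega$, with $\tau$ anti-degradable and $\delta$ as small as possible. Their main theorem is

$$E_{D,\to}(\rho)\le E^u_{\rm rev}(\rho):=\delta\,E_F(\omega),\tag{1}$$

where $E_F$ is the entanglement of formation. It builds on convex decompositions into degradable and anti-degradable parts [3–5]. Other standard bounds come from degradable extensions [6–8], the squashed entanglement $E_{\rm sq}$ [9], and the Rains bound [10].

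There has been much progress since [1]. Kondra et al. [11] turned its bound for Pauli channels into an exponential strong converse. Mao and Fang [12] determined the capacity of low-noise channels. For the qubit depolarizing channel, they also closed at least 61% of the gap between hashing and the convexified bound of [8]. New criteria for zero capacity appear in [13, 14].

In the other direction, Ahmed et al. [15] showed that generalized amplitude damping has positive capacity right up to the anti-degradable set. This raises the question of how small the rate must be just outside that set, which is the high-noise regime targeted by (1).

### B. Main contributions

We introduce *analytic extensions* of a state and their least cost $E_{\rm an}$, and prove three results.

1. For every state, $E_{D,\to}\le E_{\rm an}\le E^u_{\rm rev}$. Moreover, $E_{\rm an}$ is at most $E_{\rm sq}$ and at most every degradable-extension bound (Theorem 3). It yields squeezing bounds over larger free sets, computable by semidefinite programming (Corollary 6).

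2. Let $\varepsilon$ be the trace distance to the anti-degradable states. The earlier bounds in item 1 are all at least $\varepsilon^2/(2\ln2)$ (Proposition 4). In contrast, suppose that $\rho\ge\mu I$ with $\mu>0$, and that Bob holds a qubit or $\rho$ is Bell-diagonal. Then $E_{\rm an}\le c\exp(-\varepsilon^{-\alpha})$, where $c,\alpha>0$ depend only on $\mu$ and the dimensions (Theorem 8).

3. Every full-rank two-qubit state that is not anti-degradable satisfies (Theorem 9)

$$E_{D,\to}(\rho)\le19\exp\Big(-\frac{\pi^2}{4\operatorname{arccosh}\kappa}\Big),\qquad\kappa=\frac{\operatorname{Tr}\rho^2-\operatorname{Tr}\rho_B^2}{4\sqrt{\det\rho}}.\tag{2}$$

Several ingredients have precedents. Converses based on two symmetric receivers appear in [11, 16]. Second-moment conditions replace physical ones in [13, 14], and our condition is a form of the dual Haagerup norm [17]. Interpolation on a strip is used for recovery maps in [18] and for PPT distillation in [19]. The new step here is to interpolate between the two orders in which the receivers act.

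Section II defines analytic extensions. Sections III and IV apply them to states and channels, and Section V concludes. The longer proofs are in the appendices.

## II. Analytic extensions of a state

### A. Preliminaries

All systems are finite-dimensional, and entropies are in bits. We write $\Phi$ for the standard maximally entangled state and $C$ for a copy of $B$. An operator $h$ on $AB$ has a copy $h_{AC}$ on $AC$.

Let $\mathrm{ADG}$ be the cone of operators $\operatorname{Tr}_C\eta$, where $\eta\ge0$ is invariant under exchanging $B$ and $C$. Its states are the anti-degradable states, and $\eta$ is called a symmetric extension. We put

$$\varepsilon(\rho)=\min\{\tfrac12\|\rho-\tau\|_1:\ \tau\in\mathrm{ADG},\ \operatorname{Tr}\tau=1\},$$

so that $\varepsilon\le\delta$.

A Hermitian $h$ is a *witness* if $H=h_{AB}+h_{AC}\ge0$. Equivalently, $\operatorname{Tr}h\tau\ge0$ on $\mathrm{ADG}$. With $h_A=\operatorname{Tr}_Bh$, we have $\operatorname{Tr}_{BC}H=2d_Bh_A$ and $\operatorname{Tr}_CH=d_Bh+h_A\otimes I$. Hence a witness has $h_A\ge0$ and is supported on $\operatorname{supp}(h_A)\otimes B$. In particular, a nonzero witness has positive trace.

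An operator on $\mathbb C^d\otimes\mathbb C^d$ is *Bell-diagonal* if it commutes with every $\overline W_u\otimes W_u$, where $W_u$, $u\in\mathbb Z_d^2$, are the Weyl operators.

### B. Analytic extensions

For $\sigma\ge0$, let $\|X\|_\sigma=(\operatorname{Tr}\sigma X^\dagger X)^{1/2}$.

**Definition 1.** An operator $\Omega$ on $ABC$ is *dominated* by $\sigma,\sigma'\ge0$, written $\Omega\prec(\sigma,\sigma')$, if

$$|\operatorname{Tr}\Omega X^\dagger Y|\le\|X\|_\sigma\|Y\|_{\sigma'}$$

for all $X$ on $AB$ and $Y$ on $AC$. We write $\Omega\prec\sigma$ when $\sigma'=\sigma$.

By Cauchy–Schwarz, a symmetric extension of $\tau$ is dominated by $\tau$. The order of $X^\dagger$ and $Y$ matters, because both act on $A$.

**Lemma 1.** *(i) Domination is preserved by sums and tensor products.*

*(ii) If $\Omega\prec(\sigma,\sigma')$, then for all $X_m:AB\to A'B$ and $Y_m:AC\to A'C$,*

$$\Big|\sum_m\operatorname{Tr}\Omega X_m^\dagger Y_m\Big|^2\le\sum_m\|X_m\|_\sigma^2\,\sum_m\|Y_m\|_{\sigma'}^2.$$

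*In particular, $g\Omega g^\dagger\prec(g\sigma g^\dagger,g\sigma'g^\dagger)$ for every $g:A\to A'$.*

*(iii) If $\Omega\prec\sigma$ and $\operatorname{Tr}\Omega=\operatorname{Tr}\sigma$, then $\operatorname{Tr}_C\Omega=\sigma$.*

**Proof.** After removing null vectors, the two seminorms define Hilbert spaces. Domination says that $\operatorname{Tr}\Omega X^\dagger Y=\langle X,ZY\rangle_\sigma$ for a contraction $Z$ between them. Tensor products of contractions are contractions, and sums are handled by Cauchy–Schwarz. This proves (i).

For (ii), apply Definition 1 to $|0\rangle_A\langle i|_{A'}X_m$ and $|0\rangle_A\langle i|_{A'}Y_m$, and sum over $i,m$ using Cauchy–Schwarz.

For (iii), the equality $\langle I,ZI\rangle_\sigma=\|I\|_\sigma^2$ forces $ZI=I$. Thus $\operatorname{Tr}\Omega X^\dagger=\operatorname{Tr}\sigma X^\dagger$ for every $X$. ∎

**Definition 2.** An *analytic extension* of a state $\rho$ is a family $\Omega(z)$ of operators on $ABC$, bounded on the strip $0\le\operatorname{Re}z\le1$ and holomorphic near it, such that:

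- $\operatorname{Tr}\Omega(0)=1$;
- $\Omega(it)\prec\rho$ for all real $t$;
- each $\Omega(1+it)^\dagger$ is dominated by some pair of states, which may depend on $t$.

Its *cost* is $-\operatorname{Re}\operatorname{Tr}\Omega'(0)/\ln2$. The infimum of the costs is $E_{\rm an}(\rho)$.

A symmetric extension is a constant family of cost zero. By Lemma 1(i), $E_{\rm an}$ is convex and subadditive.

## III. Applications on distillable entanglement

### A. Upper bound on the one-way distillable entanglement

Consider operators $K_m:A\to\hat A$ and decoding channels $\mathcal D_m:B\to\hat B$, where $\hat A$ and $\hat B$ have dimension $M$. We run the decoder on both $B$ and $C$, and put

$$P_m=(\mathrm{id}\otimes\mathcal D_m^*)(\Phi),\qquad N=\sum_mK_m^\dagger K_m,\qquad T=\sum_mK_m^\dagger P_m^{\hat AB}P_m^{\hat AC}K_m.$$

**Lemma 2.** *Let $\sigma,\sigma'$ be states with $\operatorname{Tr}\sigma N=\operatorname{Tr}\sigma'N=1$. Let $e=\sum_m\operatorname{Tr}\sigma K_m^\dagger(I-P_m)K_m$ be the infidelity on $\sigma$.*

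*(i) If $\Omega\prec\sigma$, then $|\operatorname{Tr}\Omega T|\le1$ and $|\operatorname{Tr}\Omega(N-T)|\le2\sqrt e$.*

*(ii) If $\Omega^\dagger\prec(\sigma,\sigma')$, then $|\operatorname{Tr}\Omega T|\le1/M$.*

**Proof.** Part (i) follows from Lemma 1(ii), the bounds $0\le P_m\le I$, and the identity

$$I-P^{\hat AB}P^{\hat AC}=(I-P^{\hat AB})+P^{\hat AB}(I-P^{\hat AC}).$$

For (ii), fix $m$ and let $D_{ij}=\mathcal D_m^*(|i\rangle\langle j|)$. The product can be rewritten in the opposite order:

$$P_m^{\hat AB}P_m^{\hat AC}=M^{-2}\sum_{ijk}|i\rangle\langle k|\otimes D_{ij}\otimes D_{jk}=M^{-2}\sum_{ijk}Y_{ijk}^\dagger X_{ijk}.$$

Here $X_{ijk}=\langle k|\otimes D_{ij}$ acts on $\hat AB$, and $Y_{ijk}=\langle i|\otimes D_{kj}$ acts on $\hat AC$.

The Kadison–Schwarz inequality gives $D_{ij}^\dagger D_{ij}\le D_{jj}$. Hence $\sum X_{ijk}^\dagger X_{ijk}\le MI$, and likewise for $Y$. Apply Lemma 1(ii) to $\Omega^\dagger$ and the families $X_{ijk}K_m$ and $Y_{ijk}K_m$, now summing over $m$ too. This gives $|\operatorname{Tr}\Omega T|\le M^{-2}M$. ∎

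To compare with earlier bounds, we collect them in one quantity:

$$E_{\rm ext}(\rho)=\inf\ \tfrac12\big[S(F|E)_\theta+S(F|E')_\theta\big].\tag{3}$$

The infimum is over states $\theta_{AEE'F}$ for which there are channels $\Lambda:EF\to B$ and $\Lambda':E'F\to B$ with $\Lambda(\theta_{AEF})=\Lambda'(\theta_{AE'F})=\rho$.

**Theorem 3.** *For every bipartite state $\rho$,*

$$E_{D,\to}(\rho)\le E_{\rm an}(\rho)\le E_{\rm ext}(\rho)\le\min\{E^u_{\rm rev}(\rho),E_{\rm sq}(\rho)\}.$$

*Moreover, $E_{\rm ext}$ is convex. It is at most the coherent information of any degradable state from which Bob can obtain $\rho$ by a channel.*

**Proof.** We prove the first inequality here and the remaining claims in Appendix A.

Fix an analytic extension of cost $r$. If $\|X\|_\rho=0$ or $\|Y\|_\rho=0$, then $\operatorname{Tr}\Omega(z)X^\dagger Y$ vanishes on the imaginary axis, and hence on the whole strip. So $\Omega(z)$ is represented by a holomorphic matrix $Z(z)$ between the Hilbert spaces in the proof of Lemma 1. Since $\|Z(0)\|\le1$, the numbers $\|Z(1/n)\|^n$ are bounded by a constant $c$. Therefore

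$$c^{-1}\Omega(1/n)^{\otimes n}\prec\rho^{\otimes n}.\tag{4}$$

Take one-way protocols on $\rho^{\otimes n}$ with output dimensions $M_n$ and infidelities $e_n\to0$. Alice may send her Kraus index along with her message, so each protocol has the form above with $N=I$. Let

$$f(z)=\operatorname{Tr}\Omega(z)^{\otimes n}T.$$

By Lemmas 1 and 2, $|f|\le1$ on the left boundary of the strip and $|f|\le1/M_n$ on the right boundary. The three-lines theorem, followed by Lemma 2(i) applied to (4), gives

$$M_n^{-1/n}\ge|f(1/n)|\ge|\operatorname{Tr}\Omega(1/n)^{\otimes n}N|-2c\sqrt{e_n}.\tag{5}$$

The right side tends to $\exp(\operatorname{Re}\operatorname{Tr}\Omega'(0))=2^{-r}$. Thus $\limsup_n\frac1n\log M_n\le r$. ∎

The earlier bounds covered by Theorem 3 share a limitation.

**Proposition 4.** *Every state satisfies $E_{\rm ext}(\rho)\ge\varepsilon(\rho)^2/(2\ln2)$.*

**Proof.** Let $\theta$ be feasible in (3), and put $s=S(F|E)+S(F|E')$. Weak monotonicity gives $S(F|E')\ge-S(F|AE)$, so $I(A;F|E)\le s$.

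By Fawzi and Renner [20], some channel $\mathcal R:E\to EF$ recovers $\theta_{AEF}$ from $\theta_{AE}$ with squared fidelity at least $2^{-s}$. The trace distance is then at most $\sqrt{s\ln2}$. The same holds for a channel $\mathcal R'$ on $E'$.

Apply $\Lambda\mathcal R\otimes\Lambda'\mathcal R'$ to $\theta_{AEE'}$ and symmetrize the two outputs. The result is a symmetric extension of a state within distance $\sqrt{s\ln2}$ of $\rho$. ∎

### B. Squeezing nearly useless entanglement

We now enlarge the free set of [1], at a small price.

**Definition 3.** For $\xi>0$, let $\mathrm{ADG}_\xi$ consist of the operators $\tau\ge0$ for which some $\Gamma$ on $ABC$ satisfies $\operatorname{Tr}\Gamma=\operatorname{Tr}\tau$ and

$$\Gamma_\zeta:=\frac{\Gamma-\zeta\Gamma^\dagger}{1-\zeta}\prec\tau\qquad\text{whenever }|\zeta|=e^{-\xi}.$$

This is a convex cone containing $\mathrm{ADG}$. Lemma 1(iii) and analytic continuation give $\operatorname{Tr}_C\Gamma_\zeta=\tau$ for every $\zeta\ne1$. Together with Lemma 1(ii), this shows that the cone is preserved by filters $\tau\mapsto g\tau g^\dagger$ with $g:A\to A'$. It is also preserved by unitaries on $B$.

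**Theorem 5.** *Every state $\tau\in\mathrm{ADG}_\xi$ satisfies*

$$E_{\rm an}(\tau)\le\Theta(\xi):=\frac{2\pi}{\ln2\,\sinh\big(\pi^2/(2\xi)\big)}.$$

**Proof.** Put $\zeta(z)=-e^{\xi(2z-1)}$. On the left boundary of the strip, $\Gamma_{\zeta(z)}\prec\tau$. On the right boundary its adjoint is dominated by $\tau$, because $\Gamma_\zeta^\dagger=\Gamma_{1/\bar\zeta}$.

The only possible singularities are simple poles at $z=\frac12\pm iy_m$, where $y_m=(2m+1)\pi/(2\xi)$ and $m\ge0$. We cancel them with

$$b(z)=\prod_{m\ge0}\frac{\cosh\pi y_m-\sin\pi z}{\cosh\pi y_m+\sin\pi z}.$$

This product is holomorphic for $-\frac12<\operatorname{Re}z<\frac32$, vanishes at those poles, and has $b(0)=1$. On the strip, $\operatorname{Re}\sin\pi z\ge0$, so $|b|\le1$.

Set $\Omega(z)=b(z)\Gamma_{\zeta(z)}$. By periodicity of $\zeta$, it is bounded on the strip outside discs of a fixed small radius around the poles. The maximum principle gives the same bound inside the discs. Thus $\Omega$ is an analytic extension with trace $b(z)$. Finally,

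$$-b'(0)=\sum_{m\ge0}\frac{2\pi}{\cosh\pi y_m}\le4\pi\sum_{m\ge0}e^{-\pi y_m}=\Theta(\xi)\ln2.\qquad∎$$

Convexity of $E_{\rm an}$ and the inequality $E_{\rm an}\le E_{\rm sq}\le E_F$ now give a new squeezing bound.

**Corollary 6.** *If $\rho=w\tau+(1-w)\omega$ is a mixture of states with $\tau\in\mathrm{ADG}_\xi$, then*

$$E_{D,\to}(\rho)\le w\,\Theta(\xi)+(1-w)E_F(\omega).$$

**Remark 1.** For fixed $\xi$, the largest $w$ is given by a semidefinite program (Appendix B). As in [1], one may replace $E_F(\omega)$ by the average entanglement of a spectral decomposition of $\omega$.

### C. Decay near the anti-degradable set

The price $\Theta(\xi)$ is exponentially small in $1/\xi$. It remains to show that $\mathrm{ADG}_\xi$ reaches beyond $\mathrm{ADG}$ by a distance polynomial in $\xi$. The key construction is proved in Appendix C.

**Lemma 7.** *Let $h$ be a witness with $\|h\|_\infty\le\tanh(\xi/2)$. Then $\tau-h\tau h\in\mathrm{ADG}_\xi$ in each of the following cases.*

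*(a) $B$ is a qubit, $h$ is invertible, $\operatorname{Tr}_Bh^{-1}=0$, and $\tau=h^{-2}$.*

*(b) Both $h$ and $\tau\in\mathrm{ADG}$ are Bell-diagonal, and $\operatorname{Tr}h\tau=0$.*

**Theorem 8.** *Fix the dimensions and $\mu>0$. Consider the states $\rho\ge\mu I$ in either of these classes:*

*(a) $B$ is a qubit and $A$ is arbitrary;*

*(b) $\rho$ is Bell-diagonal.*

*There are $c,\alpha>0$ such that every such state with $\varepsilon(\rho)>0$ satisfies*

$$E_{D,\to}(\rho)\le E_{\rm an}(\rho)\le c\exp\big(-\varepsilon(\rho)^{-\alpha}\big).$$

**Proof.** We first show that, for every $\xi>0$, each full-rank anti-degradable $\tau$ in the class lies in the interior of $\mathrm{ADG}_\xi$. If not, a supporting hyperplane gives $h\ne0$ with

$$\operatorname{Tr}h\tau=0,\qquad\operatorname{Tr}h\rho'\ge0\quad\text{for all }\rho'\in\mathrm{ADG}_\xi.\tag{6}$$

Then $h$ is a witness, and we scale it so that $\|h\|_\infty\le\tanh(\xi/2)$. The operator $H=h_{AB}+h_{AC}$ annihilates every symmetric extension $\eta$ of $\tau$.

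*Class (a).* Compress $A$ to the support of $h_A$. This preserves (6), full rank and anti-degradability, so we may assume $h_A>0$.

Let $\Psi=|01\rangle-|10\rangle$ on $BC$. On $A\otimes\Psi$, the operator $H$ acts as $h_A$. Hence every $v\in\ker H$ is symmetric in $B,C$. For such $v$, the equation $Hv=0$ says that $h_{AB}v$ is antisymmetric, so $h_{AB}v=u\otimes\Psi$ for some $u\in A$.

It follows that $h\tau h=a\otimes I$, where $a\ge0$ is supported on the space of these vectors $u$. Since $\tau>0$, the range of $h$ is $\operatorname{supp}(a)\otimes B$. The condition $h_A>0$ therefore forces $a>0$.

Thus $h$ is invertible, and $h_{AB}^{-1}(u\otimes\Psi)$ is symmetric for every $u$. Taking its overlap with $\Psi$ gives $\operatorname{Tr}_Bh^{-1}=0$. By Lemma 7(a), $h^{-2}-I\in\mathrm{ADG}_\xi$. But $\operatorname{Tr}h(h^{-2}-I)=-\operatorname{Tr}h<0$, contradicting (6).

*Class (b).* Average $h$ over conjugation by $\overline W_u\otimes W_u$. This preserves (6), the norm bound and the positive trace, so we may assume that $h$ is Bell-diagonal.

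We claim that each $\tau_j=h^j\tau h^j$ lies in $\mathrm{ADG}$ and satisfies $\operatorname{Tr}h\tau_j=0$. Suppose this holds for $j$, and let $\eta_j$ be a symmetric extension of $\tau_j$. Since $H\eta_j=0$, the operator $h_{AB}\eta_jh_{AB}=h_{AC}\eta_jh_{AC}$ is a symmetric extension of $\tau_{j+1}$. Hence $\operatorname{Tr}h\tau_{j+1}\ge0$. Lemma 7(b) gives $\tau_j-\tau_{j+1}\in\mathrm{ADG}_\xi$, so (6) supplies the opposite inequality. This proves the claim.

All odd moments of $h$ in the full-rank state $\tau$ therefore vanish, so the spectrum of $h$ is symmetric about zero. In particular, some Bell vector $v$ has eigenvalue $-\|h\|_\infty$. Then

$$0\le\operatorname{Tr}H\big(|v\rangle\langle v|\otimes I/d\big)=-\|h\|_\infty+\operatorname{Tr}h/d^2<0,$$

which is again a contradiction.

*The rate.* Let $\mathcal K$ be the compact set of states $\rho\ge\mu I$ in the class. For $x=1-e^{-\xi}$, let $D(x)$ be the infimum of $\varepsilon$ on $\mathcal K\setminus\mathrm{ADG}_\xi$, with $D(x)=1$ if this set is empty. Compactness and the interior property give $D(x)>0$.

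By the Tarski–Seidenberg theorem, $D$ is semialgebraic. A semialgebraic function on a half-line has at most polynomial growth [21, Proposition 2.6.1]. Applied to $u\mapsto1/D(1/u)$, this gives an integer $\ell\ge1$ with $D(x)\ge x^\ell$ for small $x$.

For small $\varepsilon=\varepsilon(\rho)$, choose $x=2\varepsilon^{1/\ell}$. Then $\varepsilon<D(x)$, so $\rho\in\mathrm{ADG}_\xi$ with $\xi\le4\varepsilon^{1/\ell}$. Theorem 5 proves the result with $\alpha=1/\ell$. Larger values of $\varepsilon$ are covered by increasing $c$, since $E_{\rm an}\le\log d_B$. ∎

**Remark 2.** By Proposition 4, the ratio of $E_{\rm an}$ to any of the earlier bounds in Theorem 3 tends to zero faster than every power of $\varepsilon$ on these classes. The eigenvalue assumption cannot be dropped. A mixture of two qubit Bell states with weights $\frac12\pm t$ has $\varepsilon\le t$ and a hashing rate of order $t^2$.

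### D. Examples of noisy states

*a) Qubit systems.* A two-qubit state is anti-degradable exactly when $\operatorname{Tr}\rho^2-\operatorname{Tr}\rho_B^2\le4\sqrt{\det\rho}$ [22]. For full-rank states this reads $\kappa\le1$, with $\kappa$ as in (2). The next theorem, proved in Appendix D, makes that criterion quantitative.

**Theorem 9.** *A full-rank two-qubit state with $\kappa>1$ lies in $\mathrm{ADG}_\xi$ for $\xi=2\operatorname{arccosh}\kappa$, and satisfies (2). If $\rho\ge\mu I$ with $\mu>0$, the right side of (2) is at most $19\exp(-c_\mu/\sqrt{\varepsilon(\rho)})$, where $c_\mu>0$ depends only on $\mu$.*

The proof also supplies a smaller admissible $\xi$, given in (10). One of the states tested in [1] is a Bell pair with amplitude damping $\gamma=0.1$ on $A$ and with $B$ replaced by $I/2$ with probability $0.28$. For this state $\delta\approx0.03$, while (10) gives $E_{D,\to}<7.2\times10^{-4}$.

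*b) Qudit systems.* Let $\tau_d$ be the isotropic state of fidelity $(d+1)/(2d)$. It is anti-degradable, being a marginal of the optimal cloner.

**Proposition 10.** *For $d\ge2$ and $0<\delta<1$, the state $(1-\delta)\tau_d+\delta\Phi$ lies in $\mathrm{ADG}_\xi$ with*

$$\cosh\xi=\frac{1+d\delta}{1-\delta}.$$

**Proof.** Since $\|\Phi_{AB}\Phi_{AC}\|_\infty=1/d$, we have $\Phi_{AB}+\Phi_{AC}\le(1+1/d)I$. Put $t=\tanh(\xi/2)$. Then $h=t\big(I-\frac{2d}{d+1}\Phi\big)$ is a witness of norm $t$, and $\operatorname{Tr}h\tau_d=0$. By Lemma 7(b), the cone $\mathrm{ADG}_\xi$ contains

$$\tau_d-h\tau_dh=(1-t^2)\tau_d+\frac{2t^2}{d+1}\Phi.$$

For the stated $\xi$, this is proportional to the given state. ∎

For these states, (1) equals $\delta\log d$. The table lists $\Theta(\xi)$, rounded up, with the value of (1) in parentheses.

| | $\delta=0.04$ | $\delta=0.02$ | $\delta=0.01$ |
|---|---|---|---|
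| $d=2$ | $8.5\times10^{-4}$ (0.040) | $1.3\times10^{-5}$ (0.020) | $3.4\times10^{-8}$ (0.010) |
| $d=3$ | $3.2\times10^{-3}$ (0.063) | $8.3\times10^{-5}$ (0.032) | $5.0\times10^{-7}$ (0.016) |
| $d=4$ | $7.7\times10^{-3}$ (0.080) | $3.0\times10^{-4}$ (0.040) | $3.1\times10^{-6}$ (0.020) |

## IV. Applications on quantum channel capacity

**Theorem 11.** *If the normalized Choi state $\rho$ of a channel $\mathcal N$ lies in $\mathrm{ADG}_\xi$, then $Q(\mathcal N)\le\Theta(\xi)$. Consequently, the exponential bounds of Theorems 8 and 9 also bound $Q(\mathcal N)$ when $\rho$ satisfies their hypotheses.*

**Proof.** A quantum code yields an entanglement-generation code, whose input can be taken pure without lowering the fidelity. Write that input as $(K\otimes I)|\Phi\rangle^{\otimes n}$. We are then in the setting of Lemma 2 with a single operator $K$, and $\operatorname{Tr}\rho^{\otimes n}N=1$.

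In the analytic extension of Theorem 5, the dominating states on both boundaries equal $\rho$. Hence Lemma 2 applies and (5) holds. Moreover, $\operatorname{Tr}_C\Omega(z)=b(z)\rho$, so $\operatorname{Tr}\Omega(1/n)^{\otimes n}N=b(1/n)^n$. Taking the limit in (5) gives the first claim.

The proofs of Theorems 8 and 9 use only membership in $\mathrm{ADG}_\xi$ and the trivial bound $\log d_B$. This gives the second claim. ∎

*a) Generalized amplitude damping.* This channel has transition probabilities $\gamma q$ for $0\to1$ and $\gamma(1-q)$ for $1\to0$, and it multiplies coherences by $\sqrt{1-\gamma}$. Its Choi state has

$$\kappa=1+\frac{1-2\gamma}{2\gamma^2q(1-q)}.$$

Since $\operatorname{arccosh}\kappa\le\sqrt{2(\kappa-1)}$, we obtain, for $0<\gamma<\frac12$ and $0<q<1$,

$$Q\le19\exp\left(-\frac{\pi^2\gamma}{4}\sqrt{\frac{q(1-q)}{1-2\gamma}}\right).$$

Thus, for fixed $q$, the positive capacity found in [15] vanishes to infinite order at the threshold.

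*b) Pauli channels.* Theorem 11 covers the qudit Pauli channels whose probabilities are all at least $\mu$. For the qubit depolarizing channel with error probability $p$, Proposition 10 applies with $\delta=1-4p$. The convexified bound of [8] is at least $E_{\rm ext}$ of the Choi state. By Proposition 4, the fraction of it that we remove tends to 100% as $p\to1/4$. The guarantee in [12] is 61%, but it holds uniformly over $0\le p\le1/4$.

## V. Concluding remarks

Analytic extensions give a bound that is never worse than (1). Under the hypotheses of Theorem 8, they improve it by more than any power of the distance to the anti-degradable set. By subadditivity, they also give $E_{D,\to}(\rho\otimes\tau)\le E_{\rm an}(\rho)$ for every anti-degradable $\tau$, which is the kind of assistance studied in [4].

The closed formulas are intended for high noise and do not compete with the exact low-noise results of [12]. We have shown efficient computability only for the relaxations in Remark 1, and not for $E_{\rm an}$ itself. We leave open whether Theorem 8 extends to all full-rank states with $d_B\ge3$, and whether the qubit depolarizing capacity vanishes before $p=1/4$.

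## Appendix A. Completion of the proof of Theorem 3

**The inequality $E_{\rm an}\le E_{\rm ext}$.** Let $\psi$ purify a state $\theta$ feasible in (3). With powers taken on supports, put

$$U(z)=\theta_{EF}^{z/2}\theta_E^{-z/2},\qquad U'(z)=\theta_{E'}^{-z/2}\theta_{E'F}^{z/2}.$$

These are the operators underlying rotated Petz maps [18]. Define an entire family, bounded on the strip, by

$$\operatorname{Tr}\Omega(z)(a\otimes b\otimes c)=\langle\psi|\,a\,\Lambda^*(b)\,U(z)U'(z)\,\Lambda'^*(c)\,|\psi\rangle.\tag{7}$$

The four support projections fix $\psi$. Hence $\operatorname{Tr}\Omega(0)=1$, and differentiation shows that the cost is $\frac12[S(F|E)+S(F|E')]$.

For $z=it$, both $U$ and $U'$ are contractions, and

$$\operatorname{Tr}\Omega X^\dagger Y=\langle\Lambda^*(X)\psi,\,UU'\Lambda'^*(Y)\psi\rangle.$$

Kadison–Schwarz gives $\|\Lambda^*(X)\psi\|\le\|X\|_\rho$, and likewise for $Y$. Thus $\Omega(it)\prec\rho$.

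For $z=1+it$, insert $\sum_j|j\rangle\langle j|_F$ between $U$ and $U'$ in (7). Call the copy of $F$ in the bra $F_1$ and the copy in the ket $F_2$. Write $\psi^{(k)}$ for $\psi$ with $F$ renamed $F_k$, and set

$$\phi_j=U_{EF_1}\big(\psi^{(2)}\otimes|j\rangle_{F_1}\big),\qquad\phi_j'=U'^\dagger_{E'F_2}\big(\psi^{(1)}\otimes|j\rangle_{F_2}\big).$$

Then (7) equals

$$\sum_j\langle\phi_j'|\,a\otimes\Lambda^*(b)_{EF_1}\otimes\Lambda'^*(c)_{E'F_2}\,|\phi_j\rangle.$$

The receivers now act on disjoint systems, so

$$\operatorname{Tr}\Omega Y^\dagger X=\sum_j\langle\Lambda'^*(Y)\phi_j',\,\Lambda^*(X)\phi_j\rangle.$$

The operators $\operatorname{Tr}_FU^\dagger U$ and $\operatorname{Tr}_FU'U'^\dagger$ are the support projections of $\theta_E$ and $\theta_{E'}$. Therefore $\sum_j|\phi_j\rangle\langle\phi_j|$ and $\sum_j|\phi_j'\rangle\langle\phi_j'|$ are states. By Cauchy–Schwarz and Kadison–Schwarz, $\Omega^\dagger$ is dominated by the images of their marginals under $\Lambda$ and $\Lambda'$. So $\Omega$ is an analytic extension.

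**Properties of $E_{\rm ext}$.** Convexity follows by copying the classical label of a mixture into both $E$ and $E'$. For an anti-degradable state, take $F$ trivial and $\theta$ a symmetric extension. This gives the value zero.

For any extension $\rho_{ABE}$, take $F=B$ and let $E'$ purify it. The value in (3) is then $\frac12I(A;B|E)$. Hence $E_{\rm ext}\le E_{\rm sq}\le E_F$, the last step by [9]. Convexity now gives $E_{\rm ext}\le E^u_{\rm rev}$.

Finally, suppose that Bob can obtain $\rho$ from a degradable state $\hat\rho_{A\hat B}$. Purify $\hat\rho$ by $E'$ and apply an isometry $\hat B\to EF$ dilating the degrading map. The resulting pure state has $\theta_{AE}=\theta_{AE'}$.

By uniqueness of purifications, $\theta_{AE'F}$ and $\theta_{AEF}$ differ by a unitary on the systems other than $A$. Thus $\theta$ is feasible in (3), and both conditional entropies equal $S(\hat B)-S(A\hat B)$. ∎

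## Appendix B. SDP for Corollary 6

Choose a basis $X_i$ of the operators on $AB$, with copies $Y_i$ on $AC$. Put

$$\mathsf G_{ij}=\operatorname{Tr}\tau X_i^\dagger X_j,\qquad\mathsf M_{ij}=\operatorname{Tr}\Gamma_\zeta X_i^\dagger Y_j.$$

Then $\Gamma_\zeta\prec\tau$ is equivalent to $\begin{pmatrix}\mathsf G&\mathsf M\\\mathsf M^\dagger&\mathsf G\end{pmatrix}\ge0$. As $\zeta$ runs over the circle $|\zeta|=e^{-\xi}$, the operator $\Gamma_\zeta$ runs over

$$\frac{\Gamma+\Gamma^\dagger}2+\frac{\cosh\xi+u}{\sinh\xi}\cdot\frac{\Gamma-\Gamma^\dagger}2,\qquad|u|=1.$$

The constraint therefore has the form $\mathsf P_0+u\mathsf P_1+\bar u\mathsf P_1^\dagger\ge0$ for all $|u|=1$, with $\mathsf P_0,\mathsf P_1$ real-linear in $(\tau,\Gamma)$.

By the matrix Fejér–Riesz theorem, a nonnegative polynomial of this form equals $(V_0+uV_1)^\dagger(V_0+uV_1)$. Taking $\mathsf N=V_1^\dagger V_1$ shows that the largest weight $w$ is the value of

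$$\max\ \operatorname{Tr}\tau\quad\text{s.t.}\quad0\le\tau\le\rho,\quad\operatorname{Tr}\Gamma=\operatorname{Tr}\tau,\quad\begin{pmatrix}\mathsf P_0-\mathsf N&\mathsf P_1\\\mathsf P_1^\dagger&\mathsf N\end{pmatrix}\ge0.$$

Its size is polynomial in $d_A$ and $d_B$.

## Appendix C. Proof of Lemma 7

We first construct a vector $\psi$ on $ABCG$ whose marginals on $AB$ and $AC$ both equal $\tau$. We also construct Hermitian operators $k$ on $CG$ and $k'$ on $BG$, each of norm $\|h\|_\infty$, such that

$$k\psi=h_{AB}\psi,\qquad k'\psi=h_{AC}\psi,\qquad(k+k')\psi=0,\qquad k+k'\ge0.\tag{8}$$

*Case (a).* Let $G$ be a copy of $A$, and put $\phi=\sum_i|ii\rangle_{AG}\otimes(|01\rangle-|10\rangle)_{BC}$. Every operator $O$ satisfies $O_{AB}\phi=\check O_{GC}\phi$, where $\check O=\sigma_2O^T\sigma_2$ and the Pauli matrix $\sigma_2$ acts on the qubit.

Set $\psi=h_{AB}^{-1}\phi$. Its marginal on $AB$ is $h^{-2}$. Since $\operatorname{Tr}_Bh^{-1}=0$, it has no singlet component on $BC$, so it is symmetric in $B,C$.

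Take $k=\check h_{GC}$ and $k'=\check h_{GB}$. Then $k\psi=h_{AB}\psi=\phi$, and exchanging $B,C$ gives $k'\psi=h_{AC}\psi=-\phi$. Transposition and local unitaries preserve witnesses, so $k+k'\ge0$.

*Case (b).* Average a symmetric extension of $\tau$ so that it commutes with every $\overline W_u\otimes W_u\otimes W_u$. Its canonical purification $\psi$ is fixed by these operators tensored with their complex conjugates on $G$.

Those conjugates obey the multiplication rules of $\overline W_u$. Hence $G=G_1\otimes G_2$, with the conjugates acting as $\overline W_u\otimes I$. So $\psi$ is fixed by $(\overline W_u\otimes W_u)_{AB}\otimes(\overline W_u\otimes W_u)_{G_1C}$. In other words, the Bell labels on $AB$ and $G_1C$ are opposite. The same holds for $AC$ and $G_1B$.

Let $J|x\rangle=|-x\rangle$. Conjugation by $J\otimes J$ reverses Bell labels, and $\check h=(J\otimes J)h(J\otimes J)$ is a witness. Take $k=\check h_{G_1C}$ and $k'=\check h_{G_1B}$. This gives (8), where $(k+k')\psi=0$ follows from positivity and $\operatorname{Tr}h\tau=0$.

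*The certificate.* Put $\rho'=\tau-h\tau h$ and

$$\Gamma=\operatorname{Tr}_G\big[(I+k)|\psi\rangle\langle\psi|(I-k)\big].$$

Then $\operatorname{Tr}\Gamma=\operatorname{Tr}\rho'$. An operator $X$ on $AB$ commutes with $k$, and an operator $Y$ on $AC$ commutes with $k'$. Therefore the vectors

$$x=(I-k^2)^{1/2}X\psi,\qquad y=(I-k'^2)^{1/2}Y\psi$$

have norms $\|X\|_{\rho'}$ and $\|Y\|_{\rho'}$. Using $k\psi=-k'\psi$, we find

$$\operatorname{Tr}\Gamma X^\dagger Y=\langle X\psi,(I-k)(I-k')Y\psi\rangle=\langle x,Zy\rangle,$$

$$\operatorname{Tr}\Gamma^\dagger X^\dagger Y=\langle X\psi,(I+k)(I+k')Y\psi\rangle=\langle x,(Z^\dagger)^{-1}y\rangle.$$

Here $Z=RR'$, where $R=[(I-k)(I+k)^{-1}]^{1/2}$ and $R'$ is defined likewise from $k'$.

Since $I+k\ge I-k'>0$,

$$R^2=2(I+k)^{-1}-I\le2(I-k')^{-1}-I=R'^{-2}.$$

Thus $Z$ is a contraction. The norm bound on $h$ gives $R,R'\ge e^{-\xi/2}I$, so every singular value $s$ of $Z$ lies in $[e^{-\xi},1]$.

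The singular values of $Z-\zeta(Z^\dagger)^{-1}$ are $|s-\zeta/s|$. For $|\zeta|=e^{-\xi}$,

$$|1-\zeta|^2-|s-\zeta/s|^2=(1-s^2)\big(1-|\zeta|^2/s^2\big)\ge0.$$

Hence $\Gamma_\zeta\prec\rho'$. ∎

## Appendix D. Proof of Theorem 9

**Step 1: reduction to $\rho_B=I/2$.** Write $\rho=\sum_{ij}\rho_{ij}\otimes|i\rangle\langle j|_B$. The numerator of $\kappa$ is

$$\sum_{ij}\big(\operatorname{Tr}\rho_{ij}\rho_{ji}-\operatorname{Tr}\rho_{ij}\operatorname{Tr}\rho_{ji}\big).$$

On $2\times2$ matrices, $\operatorname{Tr}ab-\operatorname{Tr}a\operatorname{Tr}b$ is the polarization of $-2\det$. So an invertible filter $g$ on $A$ multiplies both the numerator and $\sqrt{\det\rho}$ by $|\det g|^2$. Such filters therefore preserve $\kappa$, as well as membership in $\mathrm{ADG}_\xi$.

Suppose that no invertible filter makes $\rho_B$ proportional to $I$. Then the convex set of unnormalized Bloch vectors of $\operatorname{Tr}_A[(a\otimes I)\rho]$, $a>0$, misses the origin. Separation gives a basis of $B$ in which $\rho_{00}\ge\rho_{11}$.

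Filter so that $\rho_{00}=I$. Positivity gives $\rho_{10}\rho_{01}\le\rho_{11}\le I$. The numerator of $\kappa$ is then at most

$$-2-2\det\rho_{11}+2\operatorname{Tr}\rho_{11}=-2\det(I-\rho_{11})\le0.$$

This contradicts $\kappa>1$, so we may assume $\rho_B=I/2$.

**Step 2: the spectrum.** Let $\lambda_0\ge\dots\ge\lambda_3>0$ be the eigenvalues of $\rho$. We use the identity

$$2\sum_ir_i^4-\Big(\sum_ir_i^2\Big)^2-8\prod_ir_i=(r_0-r_1-r_2-r_3)\prod_{j=1}^3\Big(\sum_ir_i-2r_j\Big).\tag{9}$$

For $r_i=\sqrt{\lambda_i}$, the left side is $8(\kappa-1)\sqrt{\det\rho}>0$. Hence $r_0>r_1+r_2+r_3$. So there is $y>0$ such that the numbers $s_i=\sqrt{\lambda_i+y}$ satisfy $s_0=s_1+s_2+s_3$. We will show that $\rho\in\mathrm{ADG}_\xi$ whenever

$$\tanh^2(\xi/2)\ge\frac y{\lambda_3+y}.\tag{10}$$

Applying (9) to the $s_i$ gives $8\prod_is_i=8\kappa\sqrt{\det\rho}-4y-8y^2$. Therefore $\kappa\ge\prod_i(s_i/r_i)\ge s_3/r_3$. It follows that $\xi=2\operatorname{arccosh}\kappa$ satisfies (10).

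**Step 3: a signed square root.** Let $L$ have the eigenvectors of $\rho$ and the eigenvalues $-s_0,s_1,s_2,s_3$. Then

$$L^2=\rho+yI,\qquad\operatorname{Tr}L=0,\qquad\operatorname{Tr}L^3<0.$$

Expand $L=a\otimes I+\sum_{j=1}^3\chi_j\otimes\sigma_j$ in Pauli matrices, so that $\operatorname{Tr}a=0$. Since $\rho_B=I/2$,

$$0=\operatorname{Tr}L^2(I\otimes\sigma_j)=4\operatorname{Tr}a\chi_j.$$

By Cayley–Hamilton, $\operatorname{Tr}a^3=\operatorname{Tr}a\chi_j^2=0$. Thus $\operatorname{Tr}L^3=6i\operatorname{Tr}\chi_1[\chi_2,\chi_3]$, which is proportional to the determinant of the Bloch vectors of the $\chi_j$. These vectors are therefore independent. All three are orthogonal to the Bloch vector of $a$, so $a=0$. Hence $\operatorname{Tr}_BL=0$.

**Step 4: $L^{-1}$ is a witness.** Let $\mathcal H_+$ and $\mathcal H_-$ be the subspaces of $ABC$ that are symmetric and antisymmetric in $B,C$. It suffices to show that the quadratic form of $L_{AB}^{-1}$ is nonnegative on each.

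By Step 3, $\mathcal V=L_{AB}\mathcal H_-$ is a two-dimensional subspace of $\mathcal H_+$, and $L_{AB}^{-1}\mathcal V$ is orthogonal to $\mathcal H_+$. If the form were negative at some $v\in\mathcal H_+$, it would be nonpositive on the three-dimensional space $\mathcal V+\mathbb Cv$. This is impossible, because $L_{AB}^{-1}$ has six positive eigenvalues on an eight-dimensional space.

A vector of $\mathcal H_-$ has the form $u\otimes(|01\rangle-|10\rangle)$. It has the same $AB$ marginal as $u\otimes(|00\rangle+|11\rangle)\in\mathcal H_+$. So the form is nonnegative on $\mathcal H_-$ too.

**Step 5: conclusion.** The witness $h=\sqrt y\,L^{-1}$ has norm $\sqrt y/s_3$. Under (10), Lemma 7(a) gives $\rho/y=h^{-2}-I\in\mathrm{ADG}_\xi$. Theorems 3 and 5 now imply (2), because

$$\min\{1,\Theta(\xi)\}\le19e^{-\pi^2/(2\xi)}.$$

For the last assertion, let $\tau$ be a nearest anti-degradable state. The expression $\operatorname{Tr}\tau^2-\operatorname{Tr}\tau_B^2-4\sqrt{\det\tau}$ is nonpositive by [22]. Polynomials are Lipschitz on the set of states, and

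$$\big|\sqrt{\det\rho}-\sqrt{\det\tau}\big|\le\mu^{-2}\,|\det\rho-\det\tau|.$$

Hence $\kappa-1\le c_\mu'\,\varepsilon(\rho)$ for a constant depending only on $\mu$. The inequality $\operatorname{arccosh}\kappa\le\sqrt{2(\kappa-1)}$ completes the proof. ∎
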